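# A Short Proof of the Convergence Rate of Accelerated ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Accelerated Alternating Direction Method of Multipliers (A2DM2) of Kadkhodaie, Christakopoulou, Sanjabi and Banerjee [8] has an $O(1/k^2)$ dual convergence rate when both objective terms are strongly convex. The known proof uses the smoothness of two Fenchel conjugates, an intermediate multiplier, and a lemma whose proof is deferred to earlier work. We give a short, self-contained proof that needs none of these. It rests on one inequality: the dual value after an iteration is at least the value of the augmented Lagrangian reached in that iteration. Since the Lagrangian is affine in the multiplier, the rate then follows from a three-line computation, with the same step-size condition and the same constant. We also correct an off-by-one error in the published bound, which fails as printed on a scalar example.

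**Keywords**

Alternating Direction Method of Multipliers, Nesterov Acceleration, Convergence Rate

## 1. INTRODUCTION

Many large problems in machine learning and data mining ask for the minimum of a sum of two simple functions whose variables are tied by linear equations. They can be written as

$$\min_{x,y}\ f_1(x)+f_2(y)\quad\text{subject to}\quad Ax+By=c, \tag{1}$$

where $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ are proper closed convex functions, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $c\in\mathbb R^m$. The Lagrangian of (1), and its augmented version with penalty $\tau>0$, are

$$\begin{aligned}
L_0(x,y,\lambda)&=f_1(x)+f_2(y)-\langle\lambda,Ax+By-c\rangle,\\
L(x,y,\lambda)&=L_0(x,y,\lambda)+\tfrac\tau2\|Ax+By-c\|^2 .
\end{aligned}$$

The Alternating Direction Method of Multipliers (ADMM) [4, 2] minimizes $L$ over $x$, then over $y$, and then updates $\lambda$. Its progress can be measured on the dual problem

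$$\max_\lambda\ D(\lambda),\qquad D(\lambda)\overset{\text{def}}{=}\inf_{x,y}L_0(x,y,\lambda). \tag{2}$$

The standard guarantee for ADMM is $O(1/k)$, and several authors have improved it by adding Nesterov's extrapolation [12].

In [5], Goldstein, O'Donoghue, Setzer and Baraniuk extrapolate both $y$ and $\lambda$. They obtain an $O(1/k^2)$ rate for (2) when $f_1$ and $f_2$ are strongly convex and $f_2$ is quadratic.

In [8], Kadkhodaie et al. remove the quadratic assumption. Their method, A2DM2, extrapolates only the multiplier and recomputes $y$ from the extrapolated value $\hat\lambda_k$. Their main theorem states that, under a bound on $\tau$,

$$D(\lambda^*)-D(\lambda_k)\le\frac{2\|\hat\lambda_1-\lambda^*\|^2}{\tau(k+2)^2}, \tag{3}$$

where $\lambda^*$ solves (2). Their proof, which is the simplest we know of in the literature, adapts that of [5]. It writes $D$ in terms of the conjugates of $f_1$ and $f_2$ and estimates each conjugate separately.

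Here we prove the theorem directly from definition (2), using only the optimality conditions of the subproblems and the definition of strong convexity. The statement needs one repair, because (3) counts iterations from $0$ but measures the initial distance at iteration $1$. In that form it is false for $k=1$. We prove it with a consistent starting index, and we also give bounds for the initialization exactly as printed in [8].

Section 2 contains the algorithm, the theorem and its proof, with one short lemma verified in the appendix. Section 3 treats the starting index. Section 4 compares the proof with earlier arguments, and Section 5 concludes.

## 2. ACCELERATED ADMM AND ITS CONVERGENCE RATE

We assume throughout that $f_i$ is strongly convex with constant $\sigma_i>0$, for $i=1,2$. This means that

$$f_i(v')\ge f_i(v)+\langle g,v'-v\rangle+\frac{\sigma_i}{2}\|v'-v\|^2\qquad\text{for all } v,v' \text{ and } g\in\partial f_i(v). \tag{4}$$

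(The displayed definition in [8] has $\sigma_i^2$ in place of $\sigma_i$, but the analysis there uses (4).) No differentiability is assumed. By strong convexity, $D$ is finite and each subproblem below has a unique solution. For a matrix $M$, we write $\|M\|$ for its largest singular value.

Algorithm 1 is A2DM2 with the computation of $\hat y_k$ written at the top of the loop, so that it also supplies $\hat y_0$.

**Algorithm 1: Accelerated ADMM (A2DM2) [8]**

**Require:** $\hat\lambda_0=\lambda_{-1}\in\mathbb R^m$, $\tau>0$, $a_0=1$

1. **for** $k=0,1,2,\dots$ **do**
2. $\quad\hat y_k=\operatorname{argmin}_y\ f_2(y)-\langle\hat\lambda_k,By\rangle$
3. $\quad x_k=\operatorname{argmin}_x\ L(x,\hat y_k,\hat\lambda_k)$
4. $\quad y_k=\operatorname{argmin}_y\ L(x_k,y,\hat\lambda_k)$
5. $\quad\lambda_k=\hat\lambda_k-\tau r_k$, where $r_k=Ax_k+By_k-c$
6. $\quad a_{k+1}=\frac12\big(1+\sqrt{1+4a_k^2}\big)$
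7. $\quad\hat\lambda_{k+1}=\lambda_k+\frac{a_k-1}{a_{k+1}}(\lambda_k-\lambda_{k-1})$
8. **end for**

The following is Theorem 1 of [8], with the starting index corrected.

**Theorem 1.** *Let $f_1,f_2$ satisfy (4), let $\lambda^*$ solve (2), and let*

$$\tau^3\|A\|^2\|B\|^4\le\sigma_1\sigma_2^2 . \tag{5}$$

*Then, for every $k\ge0$, Algorithm 1 satisfies*

$$D(\lambda^*)-D(\lambda_k)\le\frac{\|\hat\lambda_0-\lambda^*\|^2}{2\tau a_k^2}\le\frac{2\|\hat\lambda_0-\lambda^*\|^2}{\tau(k+2)^2}. \tag{6}$$

*Proof.* All we need to know about steps 2–4 is the following inequality, which is proved in the appendix.

**Lemma 1.** *Under (4) and (5), steps 2–5 applied to any $\hat\lambda_k\in\mathbb R^m$ give*

$$D(\lambda_k)\ge L(x_k,y_k,\hat\lambda_k).$$

Step 6 gives $a_{k+1}(a_{k+1}-1)=a_k^2$ and $a_{k+1}\ge a_k+\frac12$, so $a_k\ge(k+2)/2$. Define $u_k$ by

$$a_k\hat\lambda_k=(a_k-1)\lambda_{k-1}+\lambda^*+u_k. \tag{7}$$

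By step 7 and then step 5,

$$u_{k+1}=a_k\lambda_k-(a_k-1)\lambda_{k-1}-\lambda^*=u_k-\tau a_kr_k. \tag{8}$$

The function $\ell=L_0(x_k,y_k,\cdot)$ is affine with gradient $-r_k$, and $\ell\ge D$ by (2). Using Lemma 1, then (7), and then $\ell\ge D$ together with (8), we get

$$\begin{aligned}
a_kD(\lambda_k)&\ge a_k\,\ell(\hat\lambda_k)+\tfrac{\tau a_k}{2}\|r_k\|^2\\
&=(a_k-1)\,\ell(\lambda_{k-1})+\ell(\lambda^*)-\langle r_k,u_k\rangle+\tfrac{\tau a_k}{2}\|r_k\|^2\\
&\ge(a_k-1)D(\lambda_{k-1})+D(\lambda^*)+\tfrac{1}{2\tau a_k}\big(\|u_{k+1}\|^2-\|u_k\|^2\big).
\end{aligned}$$

Put $\delta_k=D(\lambda^*)-D(\lambda_k)$ and multiply by $2\tau a_k$. The result is $E_{k+1}\le E_k$, where

$$E_k\overset{\text{def}}{=}2\tau a_k(a_k-1)\,\delta_{k-1}+\|u_k\|^2 .$$

Since $a_0=1$, we conclude that $2\tau a_k^2\delta_k\le E_{k+1}\le E_0=\|\hat\lambda_0-\lambda^*\|^2$. □

The proof also explains the step-size condition. Besides the primal residual $r_k$, consider the dual residual $d_k\overset{\text{def}}{=}\tau A^TB(y_k-\hat y_k)$. Condition (5) is used only to ensure that

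$$\|d_k\|^2\le\sigma_1\tau\|r_k\|^2. \tag{9}$$

So (6) holds for any $\tau$ for as long as the computed residuals satisfy (9). As the appendix shows, the weaker condition $\tau^3\|A^TB\|^2\|B\|^2\le\sigma_1\sigma_2^2$ already guarantees this.

## 3. THE STARTING INDEX

This section is not needed for Theorem 1. It explains why (3) has to be corrected, and what holds under the conventions of [8].

### 3.1 A Scalar Example

The proof in [8] uses $a_1=1$ when it identifies $a_1\lambda_1-(a_1-1)\lambda_0$ with $\lambda_1$. It later uses $a_k\ge1+k/2$, which corresponds to $a_0=1$. These two normalizations are incompatible, and (3) fails under either one.

Take $A=B=\tau=1$ and $c=0$, and for $t>0$ let

$$f_1(x)=\frac{x^2}{2t^2},\qquad f_2(y)=\frac{ty^2}{2}.$$

Then (5) holds with equality, $D(\lambda)=-\frac12(t^2+t^{-1})\lambda^2$, and $\lambda^*=0$. Steps 2–5 give

$$\hat y_k=\frac{\hat\lambda_k}{t},\qquad (x_k,y_k,\lambda_k)=\frac{\hat\lambda_k}{1+t^2}\,(t^2-t,\ 1,\ t),\qquad \delta_k=\frac{t^4+t}{2(1+t^2)^2}\,\hat\lambda_k^2 .$$

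For $t=1$ and $\hat y_0=\hat\lambda_0=2$, we obtain $\hat\lambda_1=1$ and $\delta_1=1/4$, whereas (3) asserts $\delta_1\le2/9$.

As $t\to\infty$, the ratio $\delta_0/\hat\lambda_0^2$ tends to $1/2$. Hence (6) is sharp at $k=0$, and its constant $2$ cannot be lowered.

### 3.2 Accelerated ADMM with an Arbitrary Start

In [8], $\hat y_0$ is a free input, so Lemma 1 applies only from iteration $1$ onward. The next result covers this case for both normalizations.

**Proposition 1.** *Under the assumptions of Theorem 1, run Algorithm 1 with an arbitrary $\hat y_0$, and let $R=\|\hat\lambda_1-\lambda^*\|$. The following hold for all $k\ge1$.*

*(a) If the recursion in step 6 is started from $a_1=1$, as in the proof in [8], then*

$$\delta_k\le\frac{R^2}{2\tau a_k^2}\le\frac{2R^2}{\tau(k+1)^2},$$

*and (3) holds as printed once $k\ge13$.*

*(b) If it is started from $a_0=1$, as in the pseudocode in [8], then*

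$$\delta_k\le\frac{\min\{2R^2+4\tau\delta_0,\ 10R^2\}}{\tau(k+2)^2}.$$

*Proof.* The proof of Theorem 1 still gives $E_{k+1}\le E_k$ for $k\ge1$. Therefore $2\tau a_k^2\delta_k\le E_2\le E_1$.

In case (a), $E_1=R^2$ and $a_k\ge(k+1)/2$. The recursion gives $a_{13}=7.5003\ldots>15/2$, so $a_k\ge(k+2)/2$ for $k\ge13$.

In case (b), $\hat\lambda_1=\lambda_0$ and $a_1(a_1-1)=1$. Thus $u_1=\hat\lambda_1-\lambda^*$ and $E_1=R^2+2\tau\delta_0$. Moreover, Lemma 1 and $L_0(x_1,y_1,\lambda^*)\ge D(\lambda^*)$ give

$$0\le\delta_1\le\langle r_1,u_1\rangle-\tfrac\tau2\|r_1\|^2 .$$

It follows that $\tau\|r_1\|\le2R$, and

$$E_2=2\tau a_1^2\delta_1+\|u_1-\tau a_1r_1\|^2\le R^2+2\tau\langle r_1,u_1\rangle\le5R^2 .$$

Both bounds now follow from $a_k\ge(k+2)/2$. □

The first inequality in (a) is exactly the one that the argument in [8] reaches before it estimates $a_k$. In (b), the example with $k=1$ and $t\to\infty$ shows that $10$ cannot be replaced by any number below $9/2$. We do not determine the best constant in (b), or whether (3) holds in that case for $k\ge2$. The argument in [8] does not decide this either.

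## 4. COMPARISON WITH EARLIER PROOFS

### 4.1 Related Work

The potential $E_k$ goes back to Nesterov [12] and to Beck and Teboulle [1], and it is also the potential used in [5, 8]. The bound on $\|y_k-\hat y_k\|$ in our appendix is the primal form of the estimate behind inequality (18) of [8].

If $(x_k,y_k)$ minimized $L(\cdot,\cdot,\hat\lambda_k)$ jointly, Lemma 1 would be an equality. The iteration would then be a proximal step on the dual, as shown by Rockafellar [13]. Güler [6] accelerated the proximal point method, and He and Yuan [7] accelerated the method of multipliers.

The use of affine bounds to analyze inexact accelerated proximal steps is taken from Monteiro and Svaiter [11]. In their language, Lemma 1 says that an iteration of A2DM2 meets the relative error criterion with tolerance $1$. Burns and Liang [3] have recently applied that framework to inexact augmented Lagrangian methods. We use no result from these papers.

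Other $O(1/k^2)$ results for ADMM concern different iterations, such as the inexact method of [9], the symmetric method of [10] and the linearized method of [14].

### 4.2 What Is Simplified

The proof in [8] has four stages.

1. It invokes the theorem that the conjugate of a strongly convex function has a Lipschitz gradient.
2. It introduces a half-step multiplier, and expresses $x_k$ and $y_k$ as gradients of the conjugates at two different multipliers.
3. It combines the descent lemma, two convexity inequalities and a Lipschitz estimate to compare $D(\lambda_k)$ with $D(\gamma)$ for arbitrary $\gamma$. This is its Lemma 2.
4. It derives the decrease of the potential, for which it refers to Lemma 5 of [5], and then applies Lemma 2 again for the first iterate.

Our observation is that the two linearized conjugates in stage 3, together with the linear term of $D$, add up to $L_0(x_k,y_k,\cdot)$. This function lies above $D$ by definition, whatever $x_k$ and $y_k$ are. There is thus no need to identify the multipliers at which the linearizations are taken, and the conjugates, their smoothness, the half-step multiplier and the descent lemma all drop out.

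What remains is to estimate $D$ at the single point $\lambda_k$, which we do by completing a square. Because the upper bound is affine, stage 4 becomes the three-line display in Section 2, and it covers the first iterate as well.

## 5. CONCLUSIONS

The $O(1/k^2)$ rate of A2DM2 follows from two elementary facts. First, under the step-size condition, the primal residual controls the dual residual, which gives $D(\lambda_k)\ge L(x_k,y_k,\hat\lambda_k)$. Second, the Lagrangian at the current primal point is an affine upper bound on $D$. Together they prove the theorem of [8], with its starting index corrected, for arbitrary matrices and for nonsmooth, extended-valued objectives.

## APPENDIX

*Proof of Lemma 1.* We drop the index $k$. With $\lambda=\hat\lambda-\tau r$ and $d=\tau A^TB(y-\hat y)$, the optimality conditions of steps 2, 3 and 4 read

$$B^T\hat\lambda\in\partial f_2(\hat y),\qquad A^T\lambda+d\in\partial f_1(x),\qquad B^T\lambda\in\partial f_2(y). \tag{10}$$

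Apply (4) to the first and third inclusions and add the results. This gives

$$\sigma_2\|y-\hat y\|^2\le\langle B^T(\lambda-\hat\lambda),\,y-\hat y\rangle\le\tau\|B\|\,\|r\|\,\|y-\hat y\| .$$

Hence, by (5),

$$\|d\|^2\le\frac{\tau^4\|A^TB\|^2\|B\|^2}{\sigma_2^2}\,\|r\|^2\le\sigma_1\tau\|r\|^2,$$

which is (9). Now apply (4) to the second and third inclusions in (10). For all $x',y'$,

$$L_0(x',y',\lambda)-L_0(x,y,\lambda)\ \ge\ \langle d,x'-x\rangle+\frac{\sigma_1}{2}\|x'-x\|^2\ \ge\ -\frac{\|d\|^2}{2\sigma_1}\ \ge\ -\frac\tau2\|r\|^2 .$$

Take the infimum over $x',y'$, and use $L_0(x,y,\lambda)=L_0(x,y,\hat\lambda)+\tau\|r\|^2$. We obtain

$$D(\lambda)\ge L_0(x,y,\hat\lambda)+\frac\tau2\|r\|^2=L(x,y,\hat\lambda).\qquad\square$$
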